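\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Dual attainment for the semidefinite relaxation of multi-marginal optimal transport: uniform bounds, continuous state spaces, and the Coulomb cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the 2-marginal semidefinite relaxation of multi-marginal optimal transport with pairwise cost. Khoo, Lin, Lindsey, and Ying proved that its dual is attained on finite state spaces. We prove attainment on arbitrary Polish spaces for continuous costs that are bounded below and integrable against the product of the marginals. For bounded uniformly continuous costs we obtain a uniformly continuous optimizer. Its semidefinite multiplier and effective potential obey explicit local bounds that do not depend on the marginals, the number of sites, or the size of the state spaces. These bounds are sharp for binary lattice models. For $N$ electrons with Coulomb or Riesz repulsion, we prove attainment with a Lipschitz effective potential whenever all atoms of the marginal have mass less than $1/N$. For every $N\ge3$, attainment can fail at mass $1/N$, even on a finite state space. The main tool is a semidefinite analogue of the $c$-transform.
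\end{abstract}

\section{Introduction}

In the strictly correlated electron (SCE) limit of density functional theory, the interaction energy is the value of a multi-marginal optimal transport (MMOT) problem. Given probability measures $\mu_1,\dots,\mu_L$ and pair costs $c_{pq}$, one minimizes
\[
\int \sum_{p\ne q}c_{pq}(x_p,x_q)\,d\gamma(x_1,\dots,x_L)
\]
over all $\gamma$ with these marginals. In second quantization, $x_p\in\{0,1\}$ is an occupation number and $c_{pq}(x,z)=v_{pq}xz$. In first quantization, $x_p\in\R^3$ is a position and $c_{pq}(x,z)=|x-z|^{-1}$.

The size of this problem grows exponentially with $L$. The relaxations of \cite{KY,KLLY} keep only the 2-marginals of $\gamma$ and couple them by one positive semidefiniteness constraint, which gives a semidefinite program (SDP). The effective potential used in a Kohn-Sham calculation is read off from a dual optimizer of the SDP. The main theorem of Khoo, Lin, Lindsey, and Ying \cite[Theorem 3.2]{KLLY} states that such an optimizer exists for binary state spaces, and they note that the argument extends to finite ones.

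That argument rests on finite-dimensional compactness. The bound it provides depends on the smallest eigenvalue of a moment matrix, which tends to zero when some state has small mass. It therefore gives no control as a site empties or a grid is refined, and it does not allow infinite costs. In this paper we remove these restrictions.

\vspace{1mm}\noindent\textbf{Contribution:}

We write the semidefinite multiplier as a Gram kernel $Y_{pq}(x,z)=\ip{y_p(x)}{y_q(z)}$ and denote the effective potential at site $p$ by $u_p$. For bounded uniformly continuous costs on Polish spaces, Theorem~\ref{thm:bounded} gives a dual optimizer with
\begin{equation}\label{eq:two}
u_p(x')-u_p(x)+|y_p(x')-y_p(x)|^2\le 2\sum_{q\ne p}\sup_z\,[c_{pq}(x',z)-c_{pq}(x,z)]
\end{equation}
for all $x,x'$. Only the interactions of site $p$ appear on the right. In the setting of \cite{KLLY}, this gives attainment for all $\rho\in[0,1]^L$ with sharp bounds that are uniform in $\rho$ and $L$ (Corollary~\ref{cor:binary}). Theorem~\ref{thm:general} extends attainment to continuous integrable costs, which may take the value $+\infty$.

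Theorem~\ref{thm:coulomb} treats $N$ electrons with Coulomb or Riesz cost, assuming only that the atoms of the marginal have mass less than $1/N$. The effective potential is bounded and Lipschitz. For positive densities on connected domains it is unique up to a constant. For the Coulomb cost in $\R^3$, the multiplier can be chosen to satisfy $\int|\nabla y|^2\le4\pi(N-1)$, whatever the density.

We show by examples that the threshold $1/N$ is sharp, that the H\"older exponent $1/2$ implied by \eqref{eq:two} is optimal, and that continuity of the cost cannot be weakened to lower semicontinuity.

\vspace{1mm}\noindent\textbf{Related work:}

The closest result is \cite{KLLY}. The relaxation for identical marginals on a grid, together with its dual, is due to Khoo and Ying \cite{KY}. Khoo and Tang \cite{KT} state the semidefinite constraint on continuous spaces in the form used below. In their statistical analysis of a related moment relaxation, attainment and boundedness of the multipliers are hypotheses. Halaseh, Magron, and Skomra \cite{HMS} prove dual attainment for moment problems and their semidefinite relaxations, with finitely many polynomial constraints on a compact set and a relative interior condition. Optimal positive definite functions are also known to exist in translation-invariant problems of Delsarte type, see for example \cite[Appendix A]{CLS}. If the semidefinite constraint is dropped, Lipschitz multipliers can be obtained from ordinary transport duality \cite{BLMMC,KLP}. We are not aware of an earlier attainment theorem for the 2-marginal SDP on general state spaces.

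For unrelaxed MMOT, duality and attainment go back to Kellerer \cite{Kel}. The Coulomb case was developed by De Pascale \cite{DP} and by Buttazzo, Champion, and De Pascale \cite{BCD}. The threshold $1/N$ for that problem is due to Colombo, Di Marino, and Stra \cite{CDS} and, for finiteness of the cost, to Bindini \cite{Bin}. We follow \cite{BCD,CDS} in truncating the cost and showing that the truncation is inactive. A feasible point of the SDP need not come from any $N$-particle distribution, so their rearrangements of configurations are unavailable, and we argue on the dual side. Lelotte \cite{Lel} proved that the unrelaxed potential can be generated by a positive charge of mass at most $N-1$, and studied its uniqueness. Theorem~\ref{thm:coulomb} contains analogues of these facts for the SDP.

\vspace{1mm}\noindent\textbf{Organization:}
Section~\ref{sec:relax} sets up the primal and dual problems. Section~\ref{sec:attain} introduces the transform and proves attainment for continuous costs. Section~\ref{sec:coulomb} treats Coulomb and Riesz costs. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes.

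\section{Convex relaxation}\label{sec:relax}

Let $L\ge2$, and let $\mu_p$ be a Borel probability measure on a complete separable metric space $X_p$ for $p=1,\dots,L$. Throughout, the costs $c_{pq}:X_p\times X_q\to(-\infty,+\infty]$ are lower semicontinuous and bounded below, and $c_{qp}(z,x)=c_{pq}(x,z)$. As in \cite{KLLY}, $\sum_{p\ne q}$ runs over ordered pairs. We write $\osc f=\sup f-\inf f$ and $H=\ell^2$.

\subsection{Primal problem}

Consider families $\pi=(\pi_{pq})_{p\ne q}$ in which $\pi_{pq}$ is a coupling of $\mu_p$ and $\mu_q$, and $\pi_{qp}$ is its transpose. For $f=(f_p)$ with $f_p\in L^2(\mu_p;H)$, define
\[
Q_\pi(f)=\sum_p\int|f_p|^2\,d\mu_p+\sum_{p\ne q}\int\ip{f_p(x)}{f_q(z)}\,d\pi_{pq}(x,z).
\]
Let $\Gamma$ be the set of families for which $Q_\pi\ge0$. If $\pi$ consists of the 2-marginals of a measure $\gamma$, then $Q_\pi(f)=\int|\sum_pf_p(x_p)|^2d\gamma$, so $\pi\in\Gamma$. The primal problem is
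\begin{equation}\label{eq:primal}
E=E[\mu]=\min_{\pi\in\Gamma}\ \sum_{p\ne q}\int c_{pq}\,d\pi_{pq}.
\end{equation}
The form $Q_\pi$ is continuous on $L^2$, so it suffices to test it on bounded continuous scalar functions. Thus $\Gamma$ is weakly closed. By Prokhorov's theorem it is compact, and the minimum is attained.

On finite spaces, $Q_\pi$ is the quadratic form of the block matrix $M(\pi)$ with diagonal blocks $\mathrm{diag}(\mu_p)$ and off-diagonal blocks $\pi_{pq}$. Hence \eqref{eq:primal} is then the 2-marginal SDP of \cite{KLLY}.

\subsection{Dual problem}

A pair $(y,\phi)$ is \emph{feasible} if $y_p:X_p\to H$ and $\phi_{pq}:X_p\to[-\infty,\infty)$ are Borel, $y_p\in L^2(\mu_p;H)$, $\phi_{pq}\in L^1(\mu_p)$, and
\begin{equation}\label{eq:con}
\phi_{pq}(x)+\phi_{qp}(z)+\ip{y_p(x)}{y_q(z)}\le c_{pq}(x,z)
\end{equation}
for all $p\ne q$, $x\in X_p$, and $z\in X_q$. The \emph{effective potentials} and the dual objective are
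\begin{equation}\label{eq:dual}
u_p=2\sum_{q\ne p}\phi_{pq}-|y_p|^2,\qquad J(y,\phi)=\sum_p\int u_p\,d\mu_p .
\end{equation}
On finite spaces, the substitution $Y_{pq}(x,z)=\ip{y_p(x)}{y_q(z)}$, $\psi_{pq}=\phi_{qp}$ recovers the dual problem of \cite{KLLY}. In general, $Y$ is the kernel of a positive trace class operator. We call a feasible pair an \emph{optimizer} if $J(y,\phi)=E$.

Summing \eqref{eq:con} over all pairs gives, for every $(x_1,\dots,x_L)$,
\begin{equation}\label{eq:config}
\sum_pu_p(x_p)+\Big|\sum_py_p(x_p)\Big|^2\le\sum_{p\ne q}c_{pq}(x_p,x_q).
\end{equation}
We will use two operations that preserve $J$ and the left side of \eqref{eq:con}. A \emph{shift} adds a constant to $\phi_{pq}$ and subtracts it from $\phi_{qp}$. This changes the $u_p$ by constants with sum zero. A \emph{translation} by vectors $a_p\in H$ with $\sum_pa_p=0$ is the replacement
\[
y_p\to y_p-a_p,\qquad \phi_{pq}\to\phi_{pq}+\ip{y_p}{a_q}-\tfrac12\ip{a_p}{a_q}.
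\]
It leaves every $u_p$ unchanged.

In the next lemma, $\pi_{pq}^x$ denotes the conditional law of $z$ given $x$ under $\pi_{pq}$.

\begin{lemma}\label{lem:slack}
Every feasible pair satisfies $J\le E$. Let $(y,\phi)$ be an optimizer and let $\pi$ be optimal in \eqref{eq:primal}. Then $Q_\pi(y)=0$, and equality holds in \eqref{eq:con} $\pi_{pq}$-a.e. Moreover, for all $x$ in a set $\Omega_p$ of full $\mu_p$-measure and all $x'\in X_p$,
\begin{gather}
y_p(x)+\sum_{q\ne p}\int y_q\,d\pi^x_{pq}=0,\label{eq:balance}\\
u_p(x')-u_p(x)+|y_p(x')-y_p(x)|^2\le2\sum_{q\ne p}\int[c_{pq}(x',z)-c_{pq}(x,z)]\,d\pi^x_{pq}(z).\label{eq:force}
\end{gather}
In particular, $\sum_p\int y_p\,d\mu_p=0$.
\end{lemma}

\begin{proof}
Let $Z_{pq}\ge0$ be the slack in \eqref{eq:con}. For any family of couplings,
\begin{equation}\label{eq:gap}
\sum_{p\ne q}\int c_{pq}\,d\pi_{pq}-J(y,\phi)=\sum_{p\ne q}\int Z_{pq}\,d\pi_{pq}+Q_\pi(y).
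\end{equation}
This gives $J\le E$, and at optimality each term on the right vanishes. Since $Q_\pi\ge0$ and $Q_\pi(y)=0$, the associated bilinear form satisfies $Q_\pi(y,f)=0$ for all $f$. This is \eqref{eq:balance}, and integrating it gives the last assertion.

For a.e.\ $x$, the values $\phi_{pq}(x)$ are finite, the functions $\phi_{qp}$ and $y_q$ are $\pi^x_{pq}$-integrable, and equality holds in \eqref{eq:con} for $\pi^x_{pq}$-a.e.\ $z$. Subtracting this equality from the constraint at $(x',z)$ gives
\[
\phi_{pq}(x')-\phi_{pq}(x)\le c_{pq}(x',z)-c_{pq}(x,z)-\ip{y_p(x')-y_p(x)}{y_q(z)}.
\]
Integrate against $2\pi^x_{pq}$ and sum over $q$. By \eqref{eq:balance}, the inner product terms contribute
\[
2\ip{y_p(x')-y_p(x)}{y_p(x)}=|y_p(x')|^2-|y_p(x)|^2-|y_p(x')-y_p(x)|^2,
\]
and \eqref{eq:force} follows.
\end{proof}

The constraint \eqref{eq:con} does not involve the marginals. Hence the potentials of a bounded optimizer form a subgradient of $E$:
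\begin{equation}\label{eq:subgrad}
E[\mu']\ge E[\mu]+\sum_p\int u_p\,d(\mu_p'-\mu_p)\quad\text{for all }\mu'.
\end{equation}

\section{Strong duality and dual attainment}\label{sec:attain}

\subsection{A semidefinite $c$-transform}

The classical $c$-transform replaces one potential by the largest function that the others allow. We apply the same idea to $u_p(x)$, maximizing jointly over the numbers $\phi_{pq}(x)$ and the vector $y_p(x)$. The term $-|y_p|^2$ in \eqref{eq:dual} makes this problem strongly concave in the vector, which is the source of all our estimates on $Y$.

Call a feasible pair \emph{regular} if all its components are bounded and uniformly continuous and
\begin{multline}\label{eq:star}
\int\big[u_p(x')+|y_p(x')-y_p(x)|^2\big]\,d\kappa(x')-u_p(x)\\
\le2\sum_{q\ne p}\sup_{z\in X_q}\Big[\int c_{pq}(x',z)\,d\kappa(x')-c_{pq}(x,z)\Big]
\end{multline}
for every $p$, every $x\in X_p$, and every probability measure $\kappa$ on $X_p$. Shifts and translations preserve regularity. Taking $\kappa=\delta_{x'}$ gives \eqref{eq:two}. Adding \eqref{eq:two} to the same inequality with $x$ and $x'$ exchanged gives
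\begin{equation}\label{eq:holder}
|y_p(x')-y_p(x)|^2\le\sum_{q\ne p}\osc\big[c_{pq}(x',\cdot)-c_{pq}(x,\cdot)\big].
\end{equation}

\begin{lemma}\label{lem:transform}
Let the costs be bounded and uniformly continuous, and let $A_p\subset X_p$ be nonempty. Suppose that $y_p,\phi_{pq}$ are bounded functions on $A_p$ which satisfy \eqref{eq:con} on $A_p\times A_q$. Then there is a regular pair on the full spaces whose potentials $u_p'$ satisfy $u_p'\ge u_p$ on $A_p$ for every $p$.
\end{lemma}

\begin{proof}
We update the sites $p=1,\dots,L$ in turn. At step $p$, using the current functions and domains, define for $x\in X_p$ and $\xi\in H$
\[
g_q(x,\xi)=\inf_{z\in A_q}\big[c_{pq}(x,z)-\phi_{qp}(z)-\ip{\xi}{y_q(z)}\big],\qquad
G(x,\xi)=2\sum_{q\ne p}g_q(x,\xi)-|\xi|^2 .
\]
Each $g_q$ is concave and Lipschitz in $\xi$, uniformly in $x$. It is also uniformly continuous in $x$, uniformly in $\xi$, and $g_q(\cdot,0)$ is bounded. Hence $G(x,\cdot)$ has a unique maximizer, whose norm is bounded independently of $x$.

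Redefine $y_p(x)$ to be this maximizer, set $\phi_{pq}(x)=g_q(x,y_p(x))$, and replace $A_p$ by $X_p$. The constraints still hold, and the new potential is $u_p(x)=\max_\xi G(x,\xi)$. On the old domain we had $\phi^{\rm old}_{pq}(x)\le g_q(x,y^{\rm old}_p(x))$, so the potential has not decreased there. Since $G(x,\xi)+|\xi|^2$ is concave in $\xi$,
\begin{equation}\label{eq:strong}
G(x,\xi)+|\xi-y_p(x)|^2\le u_p(x)\quad\text{for all }\xi\in H.
\end{equation}

Let $\kappa$ be a probability measure for which the new functions are measurable. Write $\bar y=\int y_p\,d\kappa$ and $\bar\phi_q=\int\phi_{pq}\,d\kappa$, and let $\epsilon_q$ be the $q$-th supremum in \eqref{eq:star}. Averaging \eqref{eq:con} against $\kappa$ gives $\bar\phi_q\le g_q(x,\bar y)+\epsilon_q$. Therefore
\begin{align*}
\int\big[u_p+|y_p-y_p(x)|^2\big]\,d\kappa
&=2\sum_{q\ne p}\bar\phi_q-|\bar y|^2+|\bar y-y_p(x)|^2\\
&\le G(x,\bar y)+|\bar y-y_p(x)|^2+2\sum_{q\ne p}\epsilon_q ,
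\end{align*}
and \eqref{eq:star} follows from \eqref{eq:strong}. This applies in particular to Dirac measures, so \eqref{eq:holder} holds. Thus $y_p$ is uniformly continuous, and so is each $\phi_{pq}$. The argument therefore applies to every $\kappa$.

Later steps do not change $y_p$, $\phi_{pq}$, or $u_p$, so the pair obtained after step $L$ is regular.
\end{proof}

\subsection{Bounded costs}

\begin{theorem}\label{thm:bounded}
Let the costs be bounded and uniformly continuous, and put $\Lambda_p=2\sum_{q\ne p}\osc c_{pq}$. For arbitrary marginals there is a regular optimizer with $\int y_p\,d\mu_p=0$ for all $p$. It satisfies \eqref{eq:two} and \eqref{eq:holder} everywhere, and
\begin{equation}\label{eq:uniform}
\osc u_p\le\Lambda_p,\qquad |Y_{pq}(x,z)|\le\sqrt{\Lambda_p\Lambda_q}\quad\text{for all }p,q,x,z.
\end{equation}
Every other optimizer satisfies \eqref{eq:two} and \eqref{eq:holder} for $x,x'$ in a set of full $\mu_p$-measure.
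\end{theorem}

\begin{proof}
Choose countable dense sets $D_p\subset X_p$, and probability measures $\mu_p^n$ with finite support in $D_p$ that converge weakly to $\mu_p$. Put $E_n=E[\mu^n]$. The corresponding optimal families are tight, and their limit points belong to $\Gamma$. Thus $\liminf E_n\ge E$.

On the finite supports there is no duality gap \cite[Lemma 3.1]{KLLY}. Indeed, by the minimax theorem,
\[
E_n=\sup_{Y\succeq0}\ \min_\pi\Big[\sum_{p\ne q}\int c_{pq}\,d\pi_{pq}-\Tr\big(YM(\pi)\big)\Big],
\]
where $\pi$ ranges over the compact set of all families of couplings of the $\mu^n_p$. Linear programming duality for each pair turns the inner minimum into a maximum of \eqref{eq:dual} over $\phi$. Take a pair with value at least $E_n-1/n$ and apply Lemma~\ref{lem:transform}. We obtain regular pairs $(y^n,\phi^n)$ with
\begin{equation}\label{eq:almost}
\sum_p\int u_p^n\,d\mu_p^n\ge E_n-1/n .
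\end{equation}

We next normalize these pairs to be uniformly bounded. Here $K$ denotes constants independent of $n$. By \eqref{eq:two} and \eqref{eq:holder}, the oscillation of $u^n_p$ and the diameter of the range of $y_p^n$ are at most $K$. With \eqref{eq:almost}, this gives
\begin{equation}\label{eq:lower}
\sum_pu_p^n(x_p)\ge-K\quad\text{for all }(x_1,\dots,x_L).
\end{equation}
Fix points $o_p\in X_p$. By \eqref{eq:config}, the vector $S=\sum_py_p^n(o_p)$ has norm at most $K$. After translating by $a_p=y_p^n(o_p)-S/L$, we have $|y_p^n|\le K$ everywhere. Now shift so that $\sup\phi^n_{pq}=\sup\phi^n_{qp}$. Then \eqref{eq:con} gives $\phi^n_{pq}\le K$. Both operations preserve \eqref{eq:lower}, so $2\sum_{p\ne q}\phi_{pq}^n(x_p)\ge-K$. Hence each $\phi_{pq}^n$ is also uniformly bounded below.

Pass to a subsequence along which $\phi^n_{pq}(x)$ and $\ip{y^n_p(x)}{y^n_q(z)}$ converge for all $x\in D_p$ and $z\in D_q$, including the inner products with $p=q$. The limiting kernel is positive semidefinite on a countable set, so it is the Gram kernel of vectors in $H$. This gives a bounded pair on the sets $D_p$ that satisfies \eqref{eq:con} and has potentials $\lim_n u_p^n$.

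By \eqref{eq:two}, the $u_p^n$ have a common modulus of continuity. They therefore converge on all of $X_p$, uniformly on compact sets, to a continuous function $u_p^\infty$. By tightness, $\int u_p^n\,d\mu_p^n\to\int u_p^\infty\,d\mu_p$. Apply Lemma~\ref{lem:transform} with $A_p=D_p$. The resulting regular pair has $u_p\ge u_p^\infty$ on $D_p$, and hence on $X_p$ by continuity. By \eqref{eq:almost} its value is at least $E$, so it is an optimizer.

Lemma~\ref{lem:slack} allows a final translation by $a_p=\int y_p\,d\mu_p$. Then $|y_p(x)|^2\le\sup_{x'}|y_p(x)-y_p(x')|^2\le\Lambda_p$ by \eqref{eq:holder}. Together with \eqref{eq:two}, this proves \eqref{eq:uniform}. The assertion about other optimizers follows from \eqref{eq:force}.
\end{proof}

\begin{corollary}\label{cor:binary}
Let $X_p=\{0,1\}$, $\mu_p=(1-\rho_p,\rho_p)$, and $c_{pq}(x,z)=v_{pq}xz$ with $v$ real and symmetric. Write
\[
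w_p=u_p(1)-u_p(0),\qquad \lambda_p=Y_{pp}(0,0)-2Y_{pp}(0,1)+Y_{pp}(1,1)\ge0 .
\]
For every $\rho\in[0,1]^L$ there is a real-valued optimizer for which $w$ is a subgradient of $E$ at $\rho$, $|Y_{pq}(x,z)|\le\sqrt{\lambda_p\lambda_q}$, and
\begin{equation}\label{eq:binary}
\Big|w_p-\sum_{q\ne p}v_{pq}\Big|+\lambda_p\le\sum_{q\ne p}|v_{pq}|\quad\text{for all }p.
\end{equation}
Every optimizer satisfies \eqref{eq:binary} at each site with $0<\rho_p<1$.
\end{corollary}

\begin{proof}
We have $\lambda_p=|y_p(1)-y_p(0)|^2$, which bounds $|y_p|^2$ when $y_p$ has mean zero. The two nontrivial instances of \eqref{eq:two} read $\pm w_p+\lambda_p\le\sum_{q\ne p}(|v_{pq}|\pm v_{pq})$. Now use Theorem~\ref{thm:bounded} and \eqref{eq:subgrad}.
\end{proof}

\subsection{Unbounded costs}

We use Koml\'os's theorem \cite{Kom}: a bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Limits of this kind are a known way to construct transport potentials \cite{BS}. Here we must also recover the kernel $Y$, and then its values on the product-null sets that couplings can charge.

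\begin{theorem}\label{thm:general}
For lower semicontinuous costs that are bounded below, $\sup J=E$. If in addition each $c_{pq}:X_p\times X_q\to(-\infty,+\infty]$ is continuous and belongs to $L^1(\mu_p\otimes\mu_q)$, then the supremum is attained.
\end{theorem}

\begin{proof}
By adding constants we may assume $c_{pq}\ge0$. Choose bounded Lipschitz costs $0\le c^n_{pq}\uparrow c_{pq}$, with optimal values $E^n$ and optimal families $\pi^n$. If $\pi$ is a limit point of $\pi^n$, then $\sum\int c^k_{pq}\,d\pi_{pq}\le\lim_nE^n$ for every $k$. By monotone convergence, $E^n\uparrow E$. The optimizers $(y^n,\phi^n)$ of Theorem~\ref{thm:bounded} for $c^n$ are feasible for $c$, which proves $\sup J=E$.

Under the additional hypotheses, put
\[
h_{pq}(x)=\int c_{pq}(x,z)\,d\mu_q(z),\qquad K=\sum_{p\ne q}\int h_{pq}\,d\mu_p<\infty.
\]
Shift so that $b^n_{pq}:=\int\phi^n_{pq}\,d\mu_p$ is symmetric in $p,q$. Since $y^n_q$ has mean zero, integrating \eqref{eq:con} in $z$ gives $\phi^n_{pq}\le h_{pq}-b^n_{pq}$. In particular $2b^n_{pq}\le\int h_{pq}\,d\mu_p$. On the other hand,
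\[
0\le E^n=2\sum_{p\ne q}b^n_{pq}-\sum_p\|y_p^n\|_{L^2}^2 .
\]
It follows that $\sum_p\|y_p^n\|_{L^2}^2\le K$ and $|b_{pq}^n|\le K$. Thus $\phi^n_{pq}\le h_{pq}+K$, and $\phi^n_{pq}$ is bounded in $L^1$.

Let $m=\sum_p\mu_p$ on the disjoint union of the $X_p$. The Gram kernel $Y^n$ defines a positive operator on $L^2(m)$ with trace $\sum_p\|y^n_p\|_{L^2}^2\le K$. In particular, $Y^n$ is bounded in $L^2(m\otimes m)$. Apply Koml\'os's theorem to $Y^n$ and all the $\phi^n_{pq}$ at once, on the disjoint union of their domains. Along a subsequence, the Ces\`aro means $\bar Y^n$ and $\bar\phi^n_{pq}$ converge a.e.\ to integrable limits $Y$ and $\phi_{pq}$.

The convergence $\bar Y^n\to Y$ also holds weakly in $L^2$, so $Y$ is a positive operator. Fatou's lemma in an orthonormal basis gives $\Tr Y\le\liminf\Tr\bar Y^n$. Write the spectral decomposition as $Y=\sum_j\alpha_je_j\otimes e_j$ and set $y=(\sqrt{\alpha_j}e_j)_j\in L^2(m;H)$. Then $Y$ is a.e.\ the Gram kernel of $y$, and $\|y\|_{L^2}^2=\Tr Y$. The integrable upper bound on $\bar\phi^n_{pq}$ gives $\int\phi_{pq}\,d\mu_p\ge\limsup\int\bar\phi^n_{pq}\,d\mu_p$. Consequently $J(y,\phi)\ge E$, and \eqref{eq:con} holds $\mu_p\otimes\mu_q$-a.e.

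It remains to enforce \eqref{eq:con} everywhere. Choose finite Borel representatives, and consider the map
\[
F_p(x)=\big(x,\,y_p(x),\,(\phi_{pq}(x))_{q\ne p}\big)\in X_p\times H\times\R^{L-1}.
\]
Let $\nu_p$ be the image of $\mu_p$ under $F_p$, and let $S_p$ be its support. The target space is separable, so $F_p(x)\in S_p$ for a.e.\ $x$. Since $c_{pq}$ is continuous, \eqref{eq:con} says that $(F_p(x),F_q(z))$ belongs to a certain closed set. That set has full $\nu_p\otimes\nu_q$-measure, so it contains $S_p\times S_q$. Redefine $\phi_{pq}(x)=-\infty$ whenever $F_p(x)\notin S_p$. The resulting pair is feasible and has the same value.
\end{proof}

\section{Coulomb and Riesz costs}\label{sec:coulomb}

In this section $L=N$, all marginals equal a probability measure $\rho$ on $\R^d$, and all costs equal $c(x,z)=|x-z|^{-s}$ with $s>0$. For finitely supported $\rho$, problem \eqref{eq:primal} reduces by symmetrization to the SDP of \cite{KY}. Our objective is twice theirs, because we sum over ordered pairs.

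Call a dual pair \emph{symmetric} if $y_p=y$ and $\phi_{pq}=\phi$ for all $p,q$. Its potential is $u=2(N-1)\phi-|y|^2$.

\begin{lemma}\label{lem:sym}
Suppose that all marginals are equal and all costs equal one symmetric function. For every feasible pair there is a symmetric feasible pair with $y=\frac1N\sum_py_p$ and $u=\frac1N\sum_pu_p$. It is regular if the original pair is.
\end{lemma}

\begin{proof}
Put $W=\sum_p|y_p-y|^2$ and $\phi=\big(\sum_{p\ne q}\phi_{pq}-W/2\big)/(N(N-1))$. Then
\begin{align*}
\sum_{p\ne q}\ip{y_p(x)}{y_q(z)}
&=N(N-1)\ip{y(x)}{y(z)}-\sum_p\ip{(y_p-y)(x)}{(y_p-y)(z)}\\
&\ge N(N-1)\ip{y(x)}{y(z)}-\tfrac12W(x)-\tfrac12W(z).
\end{align*}
Summing \eqref{eq:con} over $p\ne q$ proves feasibility. The formula for $u$ follows from $\sum_p|y_p|^2=W+N|y|^2$. Inequality \eqref{eq:star} is preserved because $|\cdot|^2$ is convex.
\end{proof}

Suppose that $\rho(\{x\})<1/N$ for all $x$. Then there are $r>0$ and $\tau\in(0,1)$ such that all open balls of radius $r$ satisfy
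\begin{equation}\label{eq:conc}
\rho(B(x,r))\le(1-\tau)/N .
\end{equation}
Indeed, choose $\tau$ so that $(1-\tau)/N$ exceeds the largest atom. If \eqref{eq:conc} failed along $r\to0$, the centers would be bounded by tightness. A limit point of the centers would be an atom of mass at least $(1-\tau)/N$.

\begin{theorem}\label{thm:coulomb}
Suppose that $\rho(\{x\})<1/N$ for all $x$. With $r,\tau$ as in \eqref{eq:conc}, put $T=8N^2(2/r)^s/\tau$.

{\rm(i)} The value $E$ is finite, and every optimal family is supported in $\{c\le T\}$.

{\rm(ii)} There is a bounded, uniformly continuous, symmetric optimizer such that, for all $x,x'\in\R^d$,
\[
|u(x)-u(x')|+|y(x)-y(x')|^2\le2(N-1)\,s\,(2T)^{1+1/s}\,|x-x'| .
\]

{\rm(iii)} If $d=3$ and $s=1$, then for this optimizer $-\Delta u$ is a positive measure of mass at most $8\pi(N-1)$, and
\[
\int_{\R^3}|\nabla y|^2\,dx\le4\pi(N-1).
\]

{\rm(iv)} Suppose that $\rho$ has a density which is positive a.e.\ on a connected open set $U$, and that $\rho(U)=1$. Then each potential $u_p$ of any optimizer agrees $\rho$-a.e.\ with $u$ up to an additive constant.
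\end{theorem}

\begin{proof}
Let $\tilde c=\min(c,2T)$, and denote its optimal value by $\tilde E\ge0$. Theorem~\ref{thm:bounded} and Lemma~\ref{lem:sym} give a symmetric optimizer $(y,\phi)$ that is regular for $\tilde c$. Let $\pi$ be any optimal family for $\tilde c$. Put $A=\operatorname{supp}\rho$ and $\Phi=\sup_A\phi<\infty$.

\emph{Step 1: a bound for $y$ in terms of $\Phi$.}
By Lemma~\ref{lem:slack}, for $\rho$-a.e.\ $x$,
\[
|y(x)|^2=\sum_{q\ne1}\int\big[\phi(x)+\phi(z)-\tilde c(x,z)\big]\,d\pi^x_{1q}(z).
\]
By continuity it follows that
\begin{equation}\label{eq:yPhi}
|y|^2\le2(N-1)\Phi\quad\text{on }A.
\end{equation}

\emph{Step 2: a bound for $\Phi$.}
Put $h=(2/r)^s$ and $b=2h/\tau$. For $j=1,\dots,N+1$ define successively
\[
A_j=A\setminus\bigcup_{i<j}B(x_i,r),\qquad m_j=\sup_{A_j}u,
\]
and choose $x_j\in A_j$ with $u(x_j)\ge m_j-h$. This is possible because $\rho(A_j)\ge\tau$ by \eqref{eq:conc}. The points $x_j$ are at mutual distance at least $r$, so \eqref{eq:config} gives $\sum_{j\le N}m_j\le N(N-1)h+Nh=N^2h$. The $m_j$ are nonincreasing, and $\rho(A_j\setminus A_{j+1})\le(1-\tau)/N$. Therefore
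\[
0\le\frac{\tilde E}{N}=\int u\,d\rho\le m_{N+1}+\frac{1-\tau}N\sum_{j\le N}(m_j-m_{N+1})\le\tau m_{N+1}+(1-\tau)Nh .
\]
It follows that, for all $j\le N+1$,
\[
u(x_j)\ge m_{N+1}-h\ge-\frac{Nh}\tau,\qquad \phi(x_j)\ge\frac{u(x_j)}{2(N-1)}\ge-\frac h\tau .
\]
Applying \eqref{eq:config} to the $N$ points other than $x_i$ now gives
\[
\Big|\sum_{j\ne i}y(x_j)\Big|^2\le N(N-1)h+\frac{N^2h}{\tau}\le N^2b\quad\text{for every }i.
\]

Any point $x$ is at distance less than $r/2$ from at most one $x_j$. Choose $i$ such that $|x-x_j|\ge r/2$ for all $j\ne i$, and average the constraints at $(x,x_j)$ over these $j$. This yields
\[
\phi(x)\le h+h/\tau+\sqrt b\,|y(x)|\le b+\sqrt b\,|y(x)|.
\]
By \eqref{eq:yPhi}, we obtain $\Phi\le b+\sqrt{2(N-1)b\,\Phi}\le Nb+\Phi/2$. Hence $\Phi\le2Nb$.

\emph{Step 3: proof of {\rm(i)} and {\rm(ii)}.}
For $\pi_{pq}$-a.e.\ $(x,z)$ we have
\[
\tilde c(x,z)=\phi(x)+\phi(z)+\ip{y(x)}{y(z)}\le2N\Phi\le4N^2b=T .
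\]
Thus $c=\tilde c\le T$ a.e.\ for $\pi$, and $E=\tilde E$. Any optimal family for $c$ is then optimal for $\tilde c$, which proves (i). Since $\tilde c\le c$, the pair $(y,\phi)$ is an optimizer for $c$. The Lipschitz constant of $\tilde c(\cdot,z)$ is $s(2T)^{1+1/s}$, so (ii) follows from \eqref{eq:two}.

\emph{Step 4: proof of {\rm(iii)}.}
Let $\omega$ be the uniform probability measure on the unit sphere, and put $\bar u(x,R)=\int u(x+Re)\,d\omega(e)$. Each function $\tilde c(\cdot,z)$ is superharmonic. Taking $\kappa$ uniform on $\partial B(x,R)$ in \eqref{eq:star} therefore gives
\begin{equation}\label{eq:sphere}
\int|y(x+Re)-y(x)|^2\,d\omega(e)\le u(x)-\bar u(x,R).
\end{equation}
In particular, $u$ is superharmonic. Its Riesz measure $\sigma=-\Delta u\ge0$ satisfies the classical mean value formula
\begin{equation}\label{eq:mean}
\bar u(x,R)-\bar u(x,R')=\int_R^{R'}\frac{\sigma(B(x,t))}{4\pi t^2}\,dt,\qquad0\le R<R'.
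\end{equation}

Next use \eqref{eq:star} with $x$ arbitrary and $\kappa$ uniform on $\partial B(0,R)$. By Newton's theorem $\int\tilde c(x',z)\,d\kappa(x')\le1/R$, so $\bar u(0,R)-\inf u\le2(N-1)/R$. Letting $R'\to\infty$ in \eqref{eq:mean} gives $\sigma(B(0,R))/(4\pi R)\le\bar u(0,R)-\inf u$. Hence $\sigma(\R^3)\le8\pi(N-1)$.

Integrate \eqref{eq:sphere} over $x$, using \eqref{eq:mean} and Fubini's theorem. We obtain
\[
\iint\frac{|y(x+Re)-y(x)|^2}{R^2}\,d\omega(e)\,dx\le\frac{\sigma(\R^3)}{R^2}\int_0^R\frac t3\,dt=\frac{\sigma(\R^3)}6 .
\]
By Jensen's inequality, every mollification $y^\epsilon$ of $y$ satisfies the same bound. Letting $R\to0$ and using Fatou's lemma gives $\frac13\int|\nabla y^\epsilon|^2\le\sigma(\R^3)/6$. Weak compactness in $L^2$ as $\epsilon\to0$ then gives $\int|\nabla y|^2\le\sigma(\R^3)/2\le4\pi(N-1)$.

\emph{Step 5: proof of {\rm(iv)}.}
Fix an optimal family $\pi$ and consider any optimizer. By (i), we may shrink the set $\Omega_p$ of Lemma~\ref{lem:slack} so that, for $x\in\Omega_p$, each $\pi^x_{pq}$ is supported at distance at least $r_0=T^{-1/s}$ from $x$. The function
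\[
V_x(x')=2\sum_{q\ne p}\int c(x',z)\,d\pi^x_{pq}(z)
\]
is then smooth on $B(x,r_0/2)$, with gradient bounded uniformly in $x$. By \eqref{eq:force}, we have $u_p(x')-u_p(x)\le V_x(x')-V_x(x)$.

The set $\Omega_p\cap U$ has full Lebesgue measure in $U$. Exchanging the roles of $x$ and $x'$ shows that the restriction of $u_p$ to this set extends to a locally Lipschitz function $\hat u_p$ on $U$. By continuity, $\hat u_p-V_x$ has a local maximum at $x$ for each $x\in\Omega_p\cap U$. Rademacher's theorem gives $\nabla\hat u_p(x)=\nabla V_x(x)$ for a.e.\ $x\in U$. The right side depends only on $\pi$, so $\nabla\hat u_p=\nabla u$ a.e. Since $U$ is connected, $\hat u_p-u$ is constant.
\end{proof}

\section{Sharpness of the results}\label{sec:examples}

\subsection{The threshold $1/N$}

\begin{proposition}\label{prop:threshold}
In the setting of Section~\ref{sec:coulomb}, $E=\infty$ if $\rho$ has an atom of mass greater than $1/N$. For every $N\ge3$, $d\ge1$, and $s>0$, there is a measure $\rho$ on $N+1$ points, with largest atom $1/N$, for which $E<\infty$ and no optimizer exists.
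\end{proposition}

\begin{proof}
Let $\pi\in\Gamma$ have finite cost, so that it gives no mass to the diagonal. If $\rho(\{w\})=m$ and $f_p=\mathbf 1_{\{w\}}-m$ for all $p$, then $Q_\pi(f)=Nm(1-Nm)$. This proves the first assertion.

For the second, fix a unit vector $e$ and put $z_j=je$. Give mass $1/N$ to each of the $N-2$ \emph{heavy} points $z_0,z_{-1},\dots,z_{3-N}$, and mass $2/(3N)$ to each of $z_1,z_2,z_3$. Let $\gamma$ be the law of the configuration consisting of all heavy points and two uniformly chosen points among $z_1,z_2,z_3$, listed in uniformly random order. It has marginals $\rho$ and finite cost.

We claim that its 2-marginals are optimal. By averaging over permutations of the labels, we may take an optimal family in which every $\pi_{pq}$ is the same symmetric measure $\pi$. If $w$ is heavy, the function $f$ above has $Q_\pi(f)=0$. Hence $Q_\pi(f,g)=0$ for $g_p=\mathbf 1_{\{z\}}$, which for $z\ne w$ says that $\pi(w,z)=\rho(\{z\})/(N-1)$. The remaining unknowns $\pi(z_1,z_2)$, $\pi(z_1,z_3)$, $\pi(z_2,z_3)$ are determined by the marginal equations at $z_1,z_2,z_3$. The 2-marginal of $\gamma$ satisfies the same equations, so it equals $\pi$.

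Suppose that an optimizer exists. By Lemma~\ref{lem:sym} we may take it to be symmetric. By Lemma~\ref{lem:slack}, $\int|\sum_py(x_p)|^2d\gamma=0$, which forces $y(z_1)=y(z_2)=y(z_3)$. Moreover, \eqref{eq:con} is an equality at every pair of distinct atoms. Together these facts give
\[
c(z_0,z_1)+c(z_2,z_3)=c(z_0,z_2)+c(z_1,z_3).
\]
This reads $2=2^{1-s}$, a contradiction.
\end{proof}

\begin{remark}
The proof uses the dual constraints only on the support of $\rho$. On that finite set the unrelaxed problem is a feasible, bounded linear program, so its dual is attained. The failure is caused by the relaxation.
\end{remark}

\subsection{Binary lattice models}

Both terms on the left of \eqref{eq:binary} can exhaust the bound. First let $v\ge0$, $\rho_p>0$, and $\sum_p\rho_p<1$. Then $E$ vanishes near $\rho$, so $w=0$ and equality holds in \eqref{eq:binary}.

For the second term, let $v$ be the adjacency matrix of a cycle of odd length $L$, and let $\rho_p=1/2$. A family of couplings is determined by the correlation matrix $R$ of the variables $2x_p-1$. It lies in $\Gamma$ exactly when $R\succeq0$, and its cost is a constant plus $\Tr(vR)/4$. The least eigenvalue of $v$ is $-2\cos(\pi/L)$. The matrix $R_{pq}=\cos\big((p-q)\pi(L-1)/L\big)$ is positive semidefinite with range in the corresponding eigenspace, so it is optimal.

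Its off-diagonal entries lie in $(-1,1)$, so all the couplings have full support. By Lemma~\ref{lem:slack}, every optimizer satisfies
\[
\ip{y_p(1)-y_p(0)}{y_q(1)-y_q(0)}=v_{pq},\qquad p\ne q.
\]
Hence $\mathrm{diag}(\lambda)+v\succeq0$, and $\max_p\lambda_p\ge2\cos(\pi/L)$. As $L\to\infty$, this tends to $2=\sum_q|v_{pq}|$.

\subsection{Three particles on a circle}

Let $L=3$, let each $\mu_p$ be Lebesgue measure on $\R/\mathbb Z$, and let $c_{pq}(x,z)=\ell(z-x)$ with $\ell$ even.

\begin{proposition}
{\rm(i)} For the Lipschitz cost $\ell(t)=-\dist(t,0)$, no continuous optimizer has all $y_p$ H\"older continuous with an exponent greater than $1/2$.

{\rm(ii)} For the bounded lower semicontinuous cost $\ell=-\mathbf 1_{\{\theta,-\theta\}}$ with $\theta$ irrational, no optimizer exists.
\end{proposition}

\begin{proof}
For a symmetric probability measure $\nu$, let every $\pi^\nu_{pq}$ be the law of $(x,x+t)$, where $x$ is uniform and $t\sim\nu$ is independent of $x$. On the $k$-th Fourier mode, $Q_{\pi^\nu}$ is a $3\times3$ form with eigenvalues $1+2\hat\nu(k)$ and $1-\hat\nu(k)$. Thus $\pi^\nu\in\Gamma$ if $\hat\nu\ge-1/2$. Conversely, given $\pi\in\Gamma$, let $\nu$ be the law of $z-x$ averaged over the six ordered pairs. Testing $Q_\pi$ on sines and cosines gives $\hat\nu\ge-1/2$. Hence
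\[
E=6\min\Big\{\int\ell\,d\nu:\ \hat\nu(k)\ge-\tfrac12\text{ for all }k\Big\}.
\]

(i) We have $\ell(t)=-\frac14+\sum_{k\text{ odd}}(\pi k)^{-2}e^{2\pi ikt}$. The average of $\delta_{1/2}$ and Lebesgue measure has $\hat\nu(k)=(-1)^k/2$ for $k\ne0$, so it is optimal. Its couplings have full support. A continuous optimizer therefore has equality in \eqref{eq:con} everywhere, and taking mixed differences gives
\[
\ip{y_1(x)-y_1(x')}{y_2(x)-y_2(x')}=2\dist(x,x').
\]
This proves (i).

(ii) If $\nu$ is admissible and $a=\nu(\{\theta,-\theta\})$, then $-\frac12\le a\cos(2\pi k\theta)+1-a$ for all $k$. Since $\theta$ is irrational, $a\le3/4$. Thus $\nu=\frac38(\delta_\theta+\delta_{-\theta})+\frac14\delta_0$ is optimal, and $E=-9/2$.

For this $\nu$ we have $-\frac12<\hat\nu(k)<1$ whenever $k\ne0$. If an optimizer existed, then $Q_{\pi^\nu}(y)=0$ would force the $y_p$ to be a.e.\ constant with sum zero. Then $Q_\pi(y)=0$ for every family of couplings $\pi$. Applying \eqref{eq:gap} to $\pi^{\nu'}$ with $\nu'=\frac12(\delta_\theta+\delta_{-\theta})$ would give $J\le-6<E$, a contradiction.
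\end{proof}

By contrast, the dual of the unrelaxed problem is attained for every bounded Borel cost \cite{Kel}.

\section{Conclusion}\label{sec:conclusion}

We have shown that dual attainment for the 2-marginal SDP does not depend on finiteness of the state spaces. A pointwise strongly concave maximization bounds the effective potential and the semidefinite multiplier by the local interaction alone. The resulting estimates pass to the continuum, and they cover the Coulomb cost up to the sharp concentration threshold.

Our results concern only the 2-marginal relaxation. In the 3-marginal relaxation, the additional multipliers are functions of two variables and the objective is not strongly concave in them. We do not know whether continuous optimizers exist in that case, nor whether the constant $4\pi(N-1)$ in Theorem~\ref{thm:coulomb} is optimal.

\end{document}
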